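# Exact Regret Rates for Bayesian Optimization with a Known Range for the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy maximization over a $d$-dimensional cube of a function whose reproducing kernel Hilbert space norm is at most $B$. As in the domain-shrinking algorithm of Salgia, Vakili and Zhao, the learner is given an interval $[a,b]$ containing the maximum value. We show that when $a>0$ this assumption changes the order of the regret. For the squared exponential kernel, the minimax regret is $\Theta(\sqrt{T(\log T)^{d_*}})$, where $d_*$ is $\lfloor 2B^2/a^2\rfloor-3$ truncated to $\{0,\dots,d-1\}$. This holds for every $0<a\le B$ except the $d-1$ values at which $d_*$ jumps. In every dimension, the rate is below the lower bound known for the full norm ball. Our lower bound applies even when the maximum value is known exactly, and a domain-shrinking algorithm attains it.

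## 1 Introduction

Suppose a learner can evaluate an unknown function $f$ on a cube $\mathcal X\subset\mathbb R^d$, with noise, at adaptively chosen points $x_1,\dots,x_T$. Writing $f^*=\max_{\mathcal X}f$, its cumulative regret is
$$R(T)=\sum_{t=1}^T\,[f^*-f(x_t)].$$
We ask how small the regret can be when the learner has prior information about the number $f^*$.

### 1.1 Kernel Models and the Range of the Optimum

Kernel-based optimization assumes that $f$ has norm at most $B$ in a reproducing kernel Hilbert space (RKHS). Salgia, Vakili and Zhao [1] also assume a known interval $[a,b]\ni f^*$, which their algorithm GP-ThreDS searches to set its pruning thresholds. At fixed confidence they state a regret bound of $O(\sqrt{T\gamma_T}\log^2T)$, where $\gamma_T$ is the maximum information gain.

Their Remark 1 argues that the range assumption is compatible with the lower bounds of [2], since a norm bound already implies a finite range. The hard functions of [2], however, have $f^*\to0$ as $T$ grows. They are eventually excluded by any range with $a>0$, such as the ranges $[0.5,1.2]$ and $[3,12]$ in the experiments of [1]. So these lower bounds do not say how far the guarantee of [1] can be improved.

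### 1.2 Main results

We answer this question up to constant factors. For the squared exponential (SE) kernel and $0<a\le B$, the minimax regret is
$$\Theta\Big(\sqrt{T(\log T)^{d_*}}\Big),\qquad d_*=\min\Big\{d-1,\ \max\Big\{0,\ \Big\lfloor \frac{2B^2}{a^2}\Big\rfloor-3\Big\}\Big\},\tag{1}$$
except possibly at the jumps of $d_*$. Thus the regret is $\Theta(\sqrt T)$ in every dimension when $a>B/\sqrt2$. As $a$ decreases, it gains one factor of $\sqrt{\log T}$ at a time, and the exponent never reaches $d$. For a wider class of analytic kernels, including the rational quadratic kernel, we obtain $\Theta(\sqrt{T(\log T)^{d-1}})$ for all small $a>0$.

The exponent has a geometric meaning. A hard function needs a large set of nearly maximal points. At height zero this set can be the whole cube. At height $a$, an $r$-dimensional ridge of maxima costs a squared norm of $a^2(r+3)/2$, and a $d$-dimensional plateau is impossible.

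### 1.3 Related Work

The best bounds we know for the full norm ball are those of Ma and Scarlett [3]. For the SE and rational quadratic kernels they place the minimax regret between $\sqrt{T\gamma_T/\log T}$ and $\sqrt{T\gamma_T}$. With the estimates of $\gamma_T$ in [4], their lower bounds are $\sqrt{T(\log T/\log\log T)^d}$ and $\sqrt{T(\log T)^d}$, respectively. Both exceed our rates.

Iwazaki [5] proved the SE lower bound $\sqrt{T(\log T/\log\log T)^r}$ on the $r$-dimensional sphere. Using a round sphere as our ridge would lose the same $\log\log T$ factors. We remove them by a small deformation of the sphere.

Knowledge of $f^*$ has been used to design acquisition functions [6], to obtain bounded regret with finitely many arms [7], and to adapt to unknown smoothness [8]. Shekhar and Javidi [9] relate regret to near-optimal sets for Matérn kernels. We know of no earlier result in which the range of $f^*$ changes the minimax rate for a known kernel.

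Several ingredients are borrowed.

- The explicit form of the SE space, and the absence of nonzero constants from it, are in [10].
- Our final change of measure uses a reproducing kernel of a design, as in [3].
- The recursion that builds the ridge is modeled on key polynomials [11].
- Norming meshes are a standard tool of approximation theory (see [12]). We prove the version we need using [13].
- Letting later epochs fail with higher probability also removes logarithms in [14].

## 2 Problem Statement

### 2.1 Problem Formulation

Let $\mathcal X=[-L,L]^d$. A query returns $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The upper bounds need only i.i.d. sub-Gaussian noise. Let $\|\cdot\|$ be the norm of the RKHS $H_k$ of a kernel $k$. For $0<a\le\min\{b,B\}$, define
$$\mathcal F=\{f:\|f\|\le B,\ f^*\in[a,b]\},\qquad R^*(T)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\,R(T).$$
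Algorithms may be randomized and know $T$. Constants $c,C>0$ change from line to line and may depend on $k,d,L,a,b,B,\sigma$, but not on $T$ or $f$. We take $T$ sufficiently large.

### 2.2 Preliminaries on analytic kernels

Let $k(x,x')=\int e^{i\xi\cdot(x-x')}S(\xi)\,d\xi$ for an even probability density $S$. Call $k$ *admissible* if $\int e^{\varrho|\xi|}S(\xi)\,d\xi<\infty$ for some $\varrho>0$ and $S(\xi)\ge ce^{-C|\xi|^2}$. The SE and rational quadratic kernels are admissible.

Every $g\in H_k$ has the form $\int e^{i\xi\cdot x}\phi(\xi)S(\xi)\,d\xi$ with $\|g\|=\|\phi\|_{L^2(S)}$. Hence $g$ tends to zero at infinity in $\mathbb R^d$. It is also holomorphic and bounded by $C\|g\|$ on the tube $|\mathrm{Im}\,x|<\varrho/2$. In particular it is $C\|g\|$-Lipschitz, so the Hölder assumption of [1] is automatic. By Montel's theorem and weak compactness, $\mathcal F$ is compact under locally uniform convergence on the tube.

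Since $L$ is arbitrary, we normalize the SE kernel to $e^{-|x-x'|^2/2}$. Its norm is invariant under rigid motions and does not increase under restriction to an affine subspace. With $F(x)=g(x)e^{(x_1^2+\dots+x_d^2)/2}$, it is given by [10, 15]
$$\|g\|^2=\sum_\alpha\frac{|\partial^\alpha F(0)|^2}{\alpha!}=\pi^{-d}\int_{\mathbb C^d}|F(\zeta)|^2e^{-|\zeta|^2}d\zeta.\tag{2}$$

The *corank* $m$ of a critical point is the dimension of the null space of the Hessian. Let $y$ denote the coordinates orthogonal to that null space. By the implicit function theorem, all nearby critical points lie on the $m$-dimensional analytic manifold $\{\partial_yg=0\}$. We call the point *flat* if $g$ is locally constant on this manifold. Equivalently, the critical set is locally an $m$-dimensional manifold.

## 3 The Mesh-Based Domain-Shrinking Algorithm

Like GP-ThreDS, the algorithm prunes by a threshold and queries a small discretization. One discretization serves the whole remaining domain.

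### 3.1 Meshes

Put $\Lambda=3\sqrt{2^d+1}$. A *$K$-mesh* of a finite set $A\subset\mathcal X$ is a list $z_1,\dots,z_K\in A$, with repetitions allowed, together with coefficients $\lambda_j(x)$ such that
$$\sum_j|\lambda_j(x)|\le\Lambda,\qquad\Big|g(x)-\sum_j\lambda_j(x)g(z_j)\Big|\le\frac1T\qquad\text{for all }x\in A,\ \|g\|\le B.$$
The set $A$ is *$K$-thin* if every nonempty subset has a $K$-mesh. Neither property involves the unknown function.

### 3.2 Thresholded domain shrinking

The algorithm has one parameter, $K\le T/4$.

**Initial pruning.** Query each point of a regular grid of $\Theta(T^{1/4})$ points $\lceil T^{1/4}\rceil$ times. Let $\tilde f(x)$ be the sample mean at the grid point nearest to $x$. Let $\Gamma$ be a grid of spacing at most $1/T$, and set
$$\eta=T^{-1/(9d)},\qquad A_1=\{x\in\Gamma:\tilde f(x)\ge\max\nolimits_\Gamma\tilde f-2\eta\}.$$
If $A_1$ is not $K$-thin, query arbitrarily from then on. Otherwise fix a mesh for each of its nonempty subsets.

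**Epochs.** Let $J=\lfloor\frac12\log_2(T/K)\rfloor$, $\Delta_l=2^{-l}$ and $n_l=\lceil\Delta_l^{-4/3}\Delta_J^{-2/3}\rceil$. Epoch $l=1,\dots,J$ starts with a set $A_l$, its mesh $z_1,\dots,z_K$, and counters $N_1=\dots=N_K=1$. It draws $I$ uniformly from $\{1,\dots,K\}$ and performs $I$ rounds of the following steps.

1. **Sampling.** Query entry $z_j$ until it has $\lceil n_l\sqrt{N_j}\rceil$ observations in this epoch. With their means $\bar y_j$, put $\hat f=\sum_j\lambda_j\bar y_j$.
2. **Tentative pruning.** Let $\hat x$ maximize $\hat f$ on $A_l$, and let $A'=\{x\in A_l:\hat f(x)\ge\hat f(\hat x)-\Delta_l\}$.
3. **Refining.** Let $x$ be $\hat x$ with probability $1/2$, and otherwise a uniform entry of the mesh of $A'$. Select index $j$ with probability $|\lambda_j(x)|/\Lambda$, and no index with the remaining probability. Increase the selected counter by one.

The set $A_{l+1}$ is the last $A'$. After epoch $J$, the algorithm repeatedly queries the last $\hat x$. It stops whenever $T$ queries have been made.

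The refining step is needed because the next mesh depends on the noise and may favor overestimated points. It controls this bias without a union bound.

## 4 Performance Analysis

**Theorem 1.** *Let $k$ be the SE kernel and let $d_*$ be as in (1). Then $R^*(T)=O(\sqrt{T(\log T)^{d_*}})$. If $2B^2/a^2$ is not an integer in $[4,d+2]$, then also $R^*(T)=\Omega(\sqrt{T(\log T)^{d_*}})$, even when $b=a$.*

**Theorem 2.** *For every admissible kernel and every $a>0$, $R^*(T)=O(\sqrt{T(\log T)^{d-1}})$. There is $\rho_0=\rho_0(k,d)>0$ such that the matching lower bound holds whenever $a\le\rho_0B$.*

We outline the arguments here. Complete proofs are in Appendix A.

### 4.1 Regret Analysis

The first lemma bounds the norm needed for a degenerate critical point.

**Lemma 1.** *Let $g$ belong to the SE space in any dimension, and suppose it has a critical point of value $1$ and corank $m$. Then $\|g\|^2\ge(m+2)/2$. If the point is flat and $m\ge1$, then $\|g\|^2\ge(m+3)/2$.*

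Say that $\mathcal F$ has *ridge dimension at most $r$* if the following holds for every $f\in\mathcal F$ and every affine subspace $\Phi$: each critical point of $f|_\Phi$ with value $f^*$ has corank at most $r+1$, and at most $r$ if it is flat. In that case only $r$ variables require a high degree of approximation after the initial pruning.

**Lemma 2.** *Let $k$ be admissible and let $\mathcal F$ have ridge dimension at most $r$. For every $f\in\mathcal F$, the set $E_f=\{x\in\mathcal X:f(x)\ge f^*-5\eta\}$ is a union of at most $C$ pieces with the following property. Each piece has an injective map $x\mapsto(u,w)\in\mathbb R^{r'}\times\mathbb R^{d-r'}$ with $r'\le r$. On the piece, every $g$ with $\|g\|\le B$ is within $T^{-2}$ of a polynomial of degree at most $C\log T$ in $u$ and at most $C$ in $w$.*

The next two lemmas turn this approximation into a regret bound.

**Lemma 3.** *Give the $d$ variables positive weights, and let $V_n$ be the space of polynomials of weighted degree at most $n$. Every nonempty finite $A\subset\mathbb R^d$ contains a set $X$ with $|X|\le4\dim V_{2n}$ such that $\max_A|p|\le\Lambda\max_X|p|$ for all $p\in V_n$.*

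**Lemma 4.** *If $A_1$ is $K$-thin, the expected regret after the initial pruning, measured against $\max_{A_1}f$, is $O(\sqrt{KT})$.*

### 4.2 Lower Bound

The lower bound uses a ridge whose norm is arbitrarily close to the bound of Lemma 1, and which carries many independent perturbations of moderate norm.

**Lemma 5.** *Let $k$ be the SE kernel, $1\le r\le d-1$ and $\beta>\sqrt{(r+3)/2}$. There are $c_1,C_1>0$ such that, for every power of two $n\ge4$, there exist $f_0\in H_k$, a compact set $Z\subset\mathcal X$ and a subspace $V\subset H_k$ of dimension $n^r/2$ satisfying:*

1. *$\|f_0\|\le\beta$, $f_0=1$ on $Z$, and $1-f_0(x)\ge c_1\operatorname{dist}(x,Z)^2$ on $\mathcal X$;*
2. *$\|g\|\le e^{C_1n}\max_Z|g|$ for all $g\in V$.*

The exponent $C_1n$, in place of $n\log n$, lets us take $n$ proportional to $\log T$.

**Remark 1.** The improvement relies on the absence of nonzero constants from $H_k$. The Matérn space on a cube contains the constants. There, if $a<b$ and $a/B$ is small, adding $a$ to the hard functions of [2] preserves their lower bound.

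## 5 Conclusion

For the SE kernel, a positive lower bound on the optimum replaces the dimension in the exponent of the regret by the integer $d_*$, and domain shrinking attains the resulting rate. At the $d-1$ jumps of $d_*$, our results give only a rate between the two adjacent ones. The constants in the upper bound come from compactness and are not explicit. We make no claim about running time.

## Appendix A: Detailed Proofs

We derive the theorems from the lemmas and then prove the lemmas in order.

### A.1 Proof of Theorems 1 and 2

**Upper bounds.** For an admissible kernel, a flat critical point of corank $d$ makes $f$ constant on $\mathbb R^d$, and hence zero. Since $f^*>0$, the ridge dimension is at most $d-1$.

For the SE kernel, apply Lemma 1 to $f|_\Phi/f^*$. It gives $m\le\lfloor2B^2/a^2\rfloor-2$, and $m\le\lfloor2B^2/a^2\rfloor-3$ at flat points with $m\ge1$. So the ridge dimension is at most $d_*$. Let $r$ denote the relevant bound, $d-1$ or $d_*$.

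With probability at least $1-1/T$,
$$\|\tilde f-f\|_\infty\le C\big(T^{-1/(4d)}+T^{-1/8}\sqrt{\log T}\big)\le\eta.$$
On this event $A_1\subset E_f$, and $A_1$ contains a maximizer of $f$ on $\Gamma$, whose value is at least $f^*-C/T$.

Let $A\subset A_1$. Apply Lemma 3 to its intersection with each piece of Lemma 2, in the coordinates $(u,w)$. Use weight $1$ for $u$, weight $\lceil\log T\rceil$ for $w$, and $n=C'\log T$ with $C'$ large. Then $V_n$ contains the approximating polynomials, and $\dim V_{2n}=O((\log T)^r)$.

By the Hahn–Banach theorem, there are coefficients of $\ell_1$ norm at most $\Lambda$ with $p(x)=\sum_{z\in X}\lambda_z(x)p(z)$ for all $p\in V_n$. For $\|g\|\le B$, this formula has error at most $(1+\Lambda)T^{-2}\le1/T$. Taking the union over the pieces shows that $A_1$ is $K$-thin for $K=\lceil C(\log T)^r\rceil$.

The initial pruning costs $O(\sqrt T)$ and its failure costs $O(1)$ in expectation. Lemma 4 now gives both upper bounds.

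**Lower bound in Theorem 1 when $d_*=0$.** Let $h=T^{-1/4}$ and $f_\pm=a\,k(\cdot,\pm he_1)\in\mathcal F$. The regret of a point $x$ under $f_\pm$ is $\Theta(|x\mp he_1|^2)$, and $|f_+(x)-f_-(x)|\le2ah|e_1\cdot x|$.

If $\mathbb E_+R(T)\le\sqrt T$, the KL divergence between the two histories is at most $Ch^2(\sqrt T+Th^2)=O(1)$. Apply the Bretagnolle–Huber inequality to the event that at least half of the queries have $e_1\cdot x_t\le0$. It gives $\mathbb E_+R(T)+\mathbb E_-R(T)\ge cTh^2=c\sqrt T$.

**Lower bound in Theorem 1 when $r=d_*\ge1$.** By hypothesis $2B^2/a^2>r+3$, so Lemma 5 applies with some $\beta<B/a$. Take the largest power of two $n$ with $e^{C_1n}\le T^{1/8}$, and set
$$D=\dim V=\Theta((\log T)^r),\qquad\Delta=\frac\sigma4\sqrt{D/T},\qquad\bar f=(a-\Delta)f_0.$$
Let $s(x)=\operatorname{dist}(x,Z)$, and let $\pi(x)$ be a measurable choice of nearest point in $Z$. Run a given algorithm on $\bar f$, and let $\mu$ be the expected empirical distribution of $\pi(x_1),\dots,\pi(x_T)$.

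There is $g\in V$ with
$$\max_Zg=\max_Z|g|=1,\qquad\int g^2d\mu\le1/D.$$
If the $L^2(\mu)$ seminorm is degenerate on $V$, scale a null vector. Otherwise let $Q$ be the reproducing kernel of $V$ in $L^2(\mu)$. Since $\int Q(x,x)\,d\mu=D$, a maximizer $x_0\in Z$ of $Q(x,x)$ has $Q(x_0,x_0)\ge D$. By Cauchy–Schwarz, $g=Q(x_0,\cdot)/Q(x_0,x_0)$ works.

Lemma 5 gives $\|g\|\le T^{1/8}$, so $|g(x)-g(\pi(x))|\le CT^{1/8}s(x)$.

The maximum of $\bar f+\theta\Delta g$ equals $a-\Delta$ at $\theta=0$ and is at least $a$ at $\theta=1$. Choose $\theta\in(0,1]$ at which it is exactly $a$, and call this function $f$. Its norm is at most $a\beta+\Delta T^{1/8}\le B$, so $f\in\mathcal F$. Since $\Delta T^{1/4}\to0$,
$$\begin{aligned}a-f(x)&\ge\Delta\big(1-|g(\pi(x))|\big)+\tfrac12ac_1s(x)^2-C\Delta T^{1/8}s(x)\\&\ge\Delta\big(\tfrac34-|g(\pi(x))|\big)+\tfrac14ac_1s(x)^2.\end{aligned}\tag{3}$$

Let $\tau$ be the largest $t\le T$ with $\sum_{i\le t}s(x_i)^2\le T^{2/3}$, and define
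$$\mathcal E=\{\tau<T\}\cup\Big\{\sum_{t\le T}|g(\pi(x_t))|\le T/2\Big\}.$$
On $\mathcal E$, inequality (3) shows that the regret for $f$ is at least $\Delta T/4$. Under $\bar f$, Markov's inequality gives $\Pr(\mathcal E)\ge1-2/\sqrt D\ge3/4$.

Whether $t\le\tau$ is known before $y_t$ is observed, and $\mathcal E$ is determined by the history stopped just before $y_{\tau+1}$. The KL divergence of the law of this history under $\bar f$ from its law under $f$ is at most
$$\frac{\Delta^2}{2\sigma^2}\,\mathbb E_{\bar f}\sum_{t\le\tau}g(x_t)^2\le\frac{\Delta^2}{2\sigma^2}\Big(\frac{2T}D+CT^{11/12}\Big)\le\frac18.$$
By Pinsker's inequality, $\mathcal E$ has probability at least $1/2$ under $f$. Hence $\mathbb E_fR(T)\ge\sigma\sqrt{DT}/32$.

**Lower bound in Theorem 2.** The Gaussian lower bound on $S$ gives $\|g\|\le C_2\|g\|_{\mathrm{SE}}$ for an SE kernel of suitable length scale. So $\mathcal F$ contains the SE class with norm bound $B/C_2$. When $2B^2/(C_2a)^2>d+2$, Theorem 1 applies to that class with $d_*=d-1$. ∎

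### A.2 Proof of Lemma 1

Put the origin at the critical point, with $m$ axes in the null space of the Hessian. In (2) we have $F(0)=1$, and $\partial_i^2F(0)=1$ for each of these axes. Thus $\|g\|^2\ge1+m/2$.

For the second claim we need a one-dimensional fact: *if $g_1(\pm t)=1$ and $g_1'(\pm t)=0$ for some $t>0$, then $\|g_1\|^2\ge3/2$.*

Let $\psi=\frac12(k(\cdot,t)+k(\cdot,-t))$ and $\dot\psi=\partial_t\psi$. Then $\langle g_1,\psi\rangle=1$ and $\langle g_1,\dot\psi\rangle=0$. With $w=2t^2$ and $E=e^{-w}$,
$$\|\psi\|^2=\frac{1+E}2,\qquad\langle\psi,\dot\psi\rangle=-tE,\qquad\|\dot\psi\|^2=\frac{1+(2w-1)E}2.$$
Projecting $\psi$ off $\dot\psi$ gives
$$\|g_1\|^{-2}\le\frac{1+E}2-\frac{wE^2}{1+(2w-1)E}.$$
The right side is at most $2/3$ exactly when $4-2w\le3e^{-w}+e^w$. This follows from $e^{\pm w}\ge1\pm w$.

Now suppose the given point is flat and $m\ge1$. The set $\Sigma=\{g=1,\nabla g=0\}$ is compact because $g$ vanishes at infinity. If some point of $\Sigma$ has corank above $m$, the first claim finishes the proof. Otherwise, let $M$ be the set of flat points of $\Sigma$ of corank $m$. It is a nonempty $m$-dimensional manifold whose tangent spaces are the null spaces of the Hessian.

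The set $M$ is closed. Indeed, a limit point has corank $m$, and its local manifold $\{\partial_yg=0\}$ contains a relatively open piece of $M$. By analyticity $g=1$ on that manifold, so the limit point is flat.

Thus $M$ is compact and has no boundary. Fix $q\in M$ and let $p\in M$ be farthest from $q$. Then $p\ne q$, and the tangent space at $p$ is orthogonal to $p-q$. Put the origin at $p$, the first axis through $q$, and the next $m$ axes in this tangent space.

In (2), the terms with $\alpha=(n,0,\dots,0)$ add up to the squared norm of $g$ restricted to the first axis, which is at least $3/2$. Each of the $m$ tangent axes contributes a further $1/2$. ∎

### A.3 Proof of Lemma 2

**Localization.** Put $h=\sqrt\eta$ and $q=54d$, so that $h^q=T^{-3}$. Let $x\in E_f$. If coordinate $x_i$ is farther than $h$ from $\pm L$, then $f(x\pm he_i)\le f^*$, and Taylor's theorem gives $|\partial_if(x)|\le Ch$. The other coordinates determine a face $\Phi$ of the cube, possibly the cube itself. We have
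$$\operatorname{dist}(x,\Phi)+|\nabla_\Phi f(x)|+|f(x)-f^*|\le Ch,\tag{4}$$
where $\nabla_\Phi$ is the gradient in the directions of $\Phi$.

Fix $\Phi$. By compactness of $\mathcal F\times\mathcal X$, it suffices to treat the pairs $(f,x)$ satisfying (4) in a neighborhood of a given pair $(f_0,x_0)$. The neighborhood must not depend on $T$. If the left side of (4) is nonzero at $(f_0,x_0)$, a small neighborhood contains no such pairs for large $T$. So assume that $x_0$ is a critical point of $f_0$ on the affine hull of $\Phi$, with value $f_0^*$ and corank $m\le r+1$.

**Nondegenerate directions.** Choose orthonormal coordinates $(v,y,y')$ centered at $x_0$. Here $v\in\mathbb R^m$ runs along the null space, $y$ along the other directions of $\Phi$, and $y'$ along the normal directions. Set $w=(\partial_yf,y')$.

The map $x\mapsto(v,w)$ has an invertible derivative at $(f_0,x_0)$. For $f$ near $f_0$ it therefore has a holomorphic inverse on a fixed polydisc, depending continuously on $f$. We express all functions in these coordinates. By (4), $|w|\le Ch$. So, up to $O(T^{-3})$, each $g$ with $\|g\|\le B$ is a polynomial of degree less than $q$ in $w$, whose coefficients $\gamma(v)$ are holomorphic and uniformly bounded.

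If $m\le r$, put $u=v$. Truncating the Taylor series of each coefficient at degree $C\log T$ has error $O(T^{-3})$ on a smaller polydisc, and we are done.

**One further direction.** If $m=r+1$, the point is not flat. Let $\phi_f(v)=f(v,0)-f^*$. Then $\phi_{f_0}\not\equiv0$, while (4) gives $|\phi_f(v)|\le Ch$. Rotate $v=(u,\zeta)\in\mathbb R^r\times\mathbb R$ so that $\phi_{f_0}(0,\cdot)\not\equiv0$.

There is $\delta>0$ such that $|\phi_f(u,\zeta)|\ge c$ on the complex annulus $\delta/2\le|\zeta|\le\delta$, for all $f$ near $f_0$ and all $u$ in a small polydisc. Let $W(u,\cdot)$ be the monic polynomial whose zeros are those of $\phi_f(u,\cdot)$ in $|\zeta|<\delta/2$.

By the argument principle, $W$ has fixed degree and bounded holomorphic coefficients. On $|\zeta|=\delta$ we have $c\le|W|\le C$. The maximum principle applied to $W/\phi_f$ gives $|W|\le C|\phi_f|$ inside this circle.

Suppressing $u$, Cauchy's formula splits each coefficient as
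$$\gamma(\zeta)=\frac1{2\pi i}\oint_{|\xi|=\delta}\frac{\gamma(\xi)}{W(\xi)^q}\,\frac{W(\xi)^q-W(\zeta)^q}{\xi-\zeta}\,d\xi+\frac{W(\zeta)^q}{2\pi i}\oint_{|\xi|=\delta}\frac{\gamma(\xi)\,d\xi}{W(\xi)^q(\xi-\zeta)}.$$
At points satisfying (4) with $|\zeta|\le\delta/2$, the second term is $O(h^q)$. The first is a polynomial of bounded degree in $\zeta$, with bounded holomorphic coefficients in $u$. Truncate these as before, take real parts, and append $\zeta$ to $w$. ∎

### A.4 Proof of Lemma 3

We first show that, for every $Y\subset A$,
$$\dim V_{2n}|_Y\le2^d\dim V_n|_Y.\tag{5}$$
Order monomials by weighted degree, breaking ties lexicographically. Call a monomial standard if, on $Y$, it is not a linear combination of earlier ones. Then $\dim V_n|_Y$ counts the standard monomials of degree at most $n$, and divisors of standard monomials are standard. Halving all exponents and rounding down is at most $2^d$-to-one, which proves (5).

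For $t\in[0,\infty)^A$, let $\mu_t$ give mass $e^{t_x}$ to $x$. Let $G_n(t)$ be the Gram matrix in $L^2(\mu_t)$ of a fixed basis of $V_n|_A$. The Cauchy–Binet formula and the greedy rule for a basis of maximum weight give
$$\log\det G_n(t)=\int_0^\infty\dim V_n|_{\{x:\,t_x>s\}}\,ds+O(1),$$
where the error depends on $A$ and $n$ but not on $t$. By (5),
$$\log\det G_{2n}(t)-(2^d+1)\log\det G_n(t)\le-\max_xt_x+O(1).$$
The left side therefore attains a maximum, at which all its partial derivatives are nonpositive. Let $\mu$ be the corresponding measure and $Q_n$ the reproducing kernel of $V_n|_A$ in $L^2(\mu)$. Since $\partial_{t_x}\log\det G_n=e^{t_x}Q_n(x,x)$, we obtain
$$Q_{2n}(x,x)\le(2^d+1)\,Q_n(x,x)\qquad(x\in A).$$

We use [13, Theorem 3.1] in the following form. If $\sum_iv_iv_i^\top=I$ in $\mathbb R^N$, there are $s_i\ge0$, at most $4N$ of them nonzero, with $I\preceq\sum_is_iv_iv_i^\top\preceq9I$. This yields a measure $\nu$ on a set $X\subset A$ of at most $4\dim V_{2n}$ points such that $\|\cdot\|_\mu^2\le\|\cdot\|_\nu^2\le9\|\cdot\|_\mu^2$ on $V_{2n}$.

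For $p\in V_n$ and $x\in A$, put $\psi=Q_n(x,\cdot)$. Then $p\psi\in V_{2n}$, so
$$p(x)^2Q_n(x,x)^2\le Q_{2n}(x,x)\,\|p\psi\|_\nu^2\le9\,Q_{2n}(x,x)\,Q_n(x,x)\max_Xp^2.$$
Since $Q_n(x,x)>0$, the claim follows. ∎

### A.5 Proof of Lemma 4

We let all epochs finish, which can only increase the regret. Let $x_l^*$ maximize $f$ on $A_l$, and put $v_l=f(x_l^*)$.

**Estimation error.** Condition on the history before epoch $l$. Draw in advance an i.i.d. noise sequence for each mesh entry $j$, and let $\bar\epsilon_{j,n}$ be the mean of its first $n$ terms. Define
$$M_j=\sup_{n\ge n_l}\,(n/n_l)\,\bar\epsilon_{j,n}^{\,4}.$$
Doob's $L^8$ inequality on the blocks $2^sn_l\le n\le2^{s+1}n_l$ gives
$$\mathbb EM_j^2\le C\sum_{s\ge0}4^s(2^sn_l)^{-4}\le Cn_l^{-4}.$$

In any round, let $\xi(x)=\sum_j\lambda_j(x)(\bar y_j-f(z_j))$. By Hölder's inequality,
$$\xi(x)^4\le\Lambda^3\sum_j|\lambda_j(x)|\,M_jN_j^{-1/2}.\tag{6}$$
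Imagine that all $K$ rounds are performed. For the point $x$ drawn in the refining step, the right side of (6) is $\Lambda^4$ times the conditional mean of $M_jN_j^{-1/2}$ at the selected index, counted as zero if none is selected. If index $j$ is selected $m_j$ times in all, these terms sum to at most
$$2\sum_jM_j\sqrt{m_j}\le2\sqrt K\Big(\sum_jM_j^2\Big)^{1/2}.$$
This has expectation at most $CKn_l^{-2}$. Since $I$ is uniform and independent of the rounds, the point drawn in round $I$ satisfies $\mathbb E\,\xi(x)^4\le Cn_l^{-2}$. The same bound holds for the fixed point $x_l^*$, directly from (6).

Let $e=\hat f-f$ in round $I$, and let $z_1',\dots,z_K'$ be the mesh of $A_{l+1}$. As $|e-\xi|\le1/T$ and $n_l\le2T$,
$$\mathbb E\Big[e(x_l^*)^4+e(\hat x)^4+\frac1K\sum_je(z_j')^4\Big]\le Cn_l^{-2}\le C\Delta_l^4.\tag{7}$$

**Loss from pruning.** If $x_l^*\notin A_{l+1}$, then $e(\hat x)-e(x_l^*)\ge\Delta_l+v_l-v_{l+1}$. Otherwise $v_{l+1}=v_l$. In both cases $v_l-v_{l+1}\le(e(\hat x)-e(x_l^*))^4/\Delta_l^3$. By (7),
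$$\mathbb E[v_1-v_{J+1}]\le C\sum_{l\le J}\Delta_J(\Delta_J/\Delta_l)^{1/3}\le C\Delta_J.$$

**Cost of sampling.** Every $z\in A_{l+1}$ satisfies $0\le v_{l+1}-f(z)\le\Delta_l+|e(z)|+|e(x_l^*)|$. By (7), the mesh of each epoch $l\ge2$ therefore satisfies
$$\mathbb E\sum_j(v_l-f(z_j))^2\le CK\Delta_l^2.$$
This also holds for $l=1$, since $|f|\le B$. Likewise, the final point satisfies $\mathbb E[v_{J+1}-f(\hat x)]\le C\Delta_J$.

Entry $j$ is queried at most $2n_l\sqrt{N_j}$ times, and $\sum_jN_j\le2K$. By Cauchy–Schwarz, the expected regret of epoch $l$ against $v_l$ is at most
$$CKn_l\Delta_l\le CK\Delta_J^{-1}(\Delta_J/\Delta_l)^{1/3}.$$
Adding the epochs, the final queries and the loss from pruning gives $O(K/\Delta_J+T\Delta_J)=O(\sqrt{KT})$. ∎

### A.6 Proof of Lemma 5

We may assume $d=r+1$. To add variables $x''$, multiply all functions by $e^{-|x''|^2/2}$ and replace $Z$ by $Z\times\{0\}$. This preserves norms by (2), and preserves the quadratic bound up to a constant.

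Write $x=(u,y)\in\mathbb R^r\times\mathbb R$. All constants below are independent of $n$.

**Step 1: a spherical ridge.** For $0<\rho\le L/3$, let $z(x)=\rho y+|x|^2/2$. It vanishes on the sphere of radius $\rho$ about $o=(0,-\rho)$. Put
$$f_\circ=(1+z)e^{-z}=1-z^2U,\qquad U=\int_0^1\theta e^{-\theta z}\,d\theta>0.$$
Formula (2), centered at $o$, gives
$$\|f_\circ\|^2=e^{\rho^2}\Big[(1-\rho^2/2)^2+\frac{r+1}2\Big].$$
This tends to $(r+3)/2$ as $\rho\to0$. Fix $\rho$ with $\|f_\circ\|<\beta$, and let $G=e^{-z/4}$.

For $p=\sum p_\alpha x^\alpha$, write $|p|_1=\sum|p_\alpha|$ and $|p|_*=\sum|p_\alpha|\,2^{|\alpha|}|\alpha|!$. If $\gamma\in[\frac14,\frac32]$, the function $F$ associated with $x^\alpha e^{-\gamma z}$ in (2) satisfies $|F(\zeta)|\le|\alpha|!\,e^{3|\zeta|^2/8+C|\zeta|}$. Using also $(i+j)!\le2^{i+j}i!\,j!$, we get
$$\|x^\alpha e^{-\gamma z}\|\le C|\alpha|!,\qquad\|p\,p'e^{-\gamma z}\|\le C|p|_*|p'|_*\tag{8}$$
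for all polynomials $p,p'$.

**Step 2: an auxiliary hypersurface.** Define $h_i=u_i$ for $i\le r$, $h_{r+1}=y$, and
$$h_{i+1}=h_i-\kappa_ih_{i-r}^2\quad(i>r),\qquad\kappa_i=\frac{2^{-i-2}}{2^{D_i}D_i!},\qquad D_i=\lfloor2^{(i+1)/(r+1)}\rfloor.$$
Induction gives $h_i(0)=0$, $\deg h_i\le2^{i/(r+1)}$, $|h_i|_1\le2$ and $|\kappa_ih_{i-r}^2|_*\le2^{-i}$. Put $M=r\log_2n$ and $P=h_{M+1}$. Then $P=y+O(|x|^2)$ and $|P|_*\le3$.

Near the origin, $\{P=0\}$ is a graph over $u$. Let $\bar h_i(u)$ be the power series of $h_i$ on this graph. Telescoping gives
$$\bar h_i=\sum_{l=i}^M\kappa_l\bar h_{l-r}^2\qquad(r<i\le M).\tag{9}$$
Put $\omega_i=2^{i/r}$, so that $\omega_i=2\omega_{i-r}$. Give the variable $u_i$ weight $\omega_i$, and let $\operatorname{ord}$ denote the least weight of a monomial occurring in a series.

Let $\vartheta=\min_{i\le M}\operatorname{ord}(\bar h_i)/\omega_i\in(0,1]$, and let $i$ be the smallest index attaining the minimum. If $i>r$, every term of (9) has order strictly above $\vartheta\omega_i$. For $l=i$ this follows from the minimality of $i$, and for $l>i$ from $\omega_l>\omega_i$. This is a contradiction, so $i\le r$ and $\vartheta=1$.

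The terms of (9) with $l>i$ thus have order above $\omega_i$. By induction, for $i\le r$ and $i+rs\le M$,
$$\bar h_{i+rs}=b_{i+rs}\,u_i^{2^s}+\text{terms of greater weight},$$
where $b_l=1$ for $l\le r$ and $b_l=\kappa_lb_{l-r}^2$ otherwise. The leading coefficients are not too small:
$$\frac{\log(1/b_l)}{\omega_l}\le\sum_{i>r}\frac{\log(1/\kappa_i)}{\omega_i}\le C\sum_ii\,2^{i/(r+1)-i/r}\le C.$$

For $\alpha\in\{0,\dots,n-1\}^r$, let $g_\alpha$ be $G$ times the product of those $h_{i+rs}$ for which binary digit $s$ of $\alpha_i$ is one. The product has degree at most $Cn^{r/(r+1)}$ and $|\cdot|_1$ norm at most $2^M=n^r$. So (8) gives $\|g_\alpha\|\le e^{Cn}$. Since $\sum_{l\le M}\omega_l\le Cn$, on the graph we have
$$g_\alpha=c_\alpha u^\alpha+\text{terms of greater weight},\qquad c_\alpha\ge e^{-Cn}.\tag{10}$$

**Step 3: deforming the sphere.** For $t\in[0,1]$, put
$$H_t=(1-t)\,z/\rho+t\,GP.$$
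For small $t$, let $t'=\rho t/(1-t)$ and define
$$f_0=1-(z+t'GP)^2U=1-\frac{\rho^2}{(1-t)^2}H_t^2U,\qquad Z=\{x\in\mathcal X:H_t(x)=0\}.$$
The functions $GU$ and $G^2U$ are mixtures of $e^{-\gamma z}$ with $\gamma\in[\frac14,\frac32]$. Thus (8) gives $\|f_0-f_\circ\|\le Ct$. It also gives $\|GP\|\le C$, so $\|H_t-H_0\|_{C^1(\mathcal X)}\le Ct$.

The shell $\rho/2\le|x-o|\le2\rho$ lies in $\mathcal X$. On it, $H_0$ has radial derivative at least $1/2$ and changes sign along each ray. Off it, $|H_0|\ge3\rho/8$. Hence there is a constant $t_0\in(0,1/2]$ such that, for all $t\le t_0$, we have $|H_t|\ge c\operatorname{dist}(\cdot,Z)$ on $\mathcal X$ and $\|f_0\|\le\beta$. Property 1 holds for every such $t$.

**Step 4: choosing the deformation.** Write $H_t=y-E_t(u,y)$. The function $E_t$ is affine in $t$, has no constant or linear terms in $x$, and is uniformly bounded on the unit polydisc. By the contraction principle, there is a constant $\delta\in(0,L]$ such that $\varphi_t=E_t(u,\varphi_t)$ has a holomorphic solution with $|\varphi_t|\le\delta$ on $\max_i|u_i|\le\delta$. It is real for real $u$ and vanishes at $0$.

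The homogeneous part of degree $j$ of $\varphi_t$ is a polynomial in $t$ of degree at most $j-1$. This follows by induction. Each monomial of $E_t$ has at least two factors, whose product contributes degree at most $j-2$ in $t$, and its coefficient adds at most one.

Let $N=n^r$. Let $\mathbf A(t)$ be the $N\times N$ matrix whose $(\alpha',\alpha)$ entry is the coefficient of $u^{\alpha'}$ in $g_\alpha(u,\varphi_t(u))$. Its entries are polynomials in $t$ of degree at most $rn$. By Cauchy's estimates, they are at most $e^{Cn}$ in absolute value on $[0,1]$.

At $t=1$ the graph is that of Step 2. By (10), $\mathbf A(1)$ is triangular when its indices are ordered by weight, and $|\det\mathbf A(1)|\ge e^{-CnN}$. Chebyshev's inequality for polynomials states that $|p(1)|\le(4/t_0)^{\deg p}\max_{[0,t_0]}|p|$. Applied to the determinant, it gives a $t\in[0,t_0]$ with
$$|\det\mathbf A(t)|\ge e^{-CnN}.$$
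Fix this $t$, and with it $f_0$ and $Z$.

**Step 5: the subspace.** All singular values of $\mathbf A(t)$ are at most $e^{Cn}$, so at least $N/2$ of them are at least $e^{-C'n}$. Let $V$ consist of the functions $\sum_\alpha v_\alpha g_\alpha$ with $v$ in the span of the top $N/2$ right singular vectors. It has dimension $N/2$ because $\mathbf A(t)$ is invertible.

Let $g\in V$ with $\|g\|=1$, and put $\bar g(u)=g(u,\varphi_t(u))$. Since $\|g_\alpha\|\le e^{Cn}$, some Taylor coefficient of $\bar g$ of degree at most $rn$ has absolute value at least $e^{-Cn}$. By Cauchy's estimates, $|\bar g|$ reaches $e^{-Cn}$ on the polydisc of radius $\delta/2$.

On the polydisc of radius $\delta$ we have $|\bar g|\le C$. The two-constants theorem, applied in one variable at a time, gives a constant $\theta_0>0$ such that
$$e^{-Cn}\le\sup_{\max_i|u_i|\le\delta/2}|\bar g|\le C\Big(\sup_{[-\delta,\delta]^r}|\bar g|\Big)^{\theta_0}.$$
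The real graph of $\varphi_t$ lies in $Z$. Hence $\max_Z|g|\ge e^{-C_1n}$, which is property 2. ∎
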